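\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Avoiding Jacobians in\\ Decentralized Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Huang and Ma solve decentralized bilevel problems either by assuming homogeneous lower level data or by computing full Jacobian matrices, and they ask whether both can be avoided. We study what avoiding both costs when the nonconvex upper level function is common and fully known, and the lower level functions are quadratics with condition number $\kappa$. Let $p$ be the upper level dimension. On a ring with spectral gap $1-\rho$, an $\epsilon$-stationary point can be found without communication if the lower level is homogeneous. It can be found in $\mathcal{O}(\sqrt{\kappa}\log(\kappa/\epsilon)/\sqrt{1-\rho})$ rounds if each agent forms its Jacobian once, from $p$ Jacobian-vector products. We prove that a randomized algorithm that uses at most $cp/\log p$ Jacobian-vector products and lower level gradients in total needs $\Omega(\kappa^{5/2}\epsilon^{-2}/\sqrt{1-\rho})$ rounds, which is the order used by plain hypergradient descent. The bound allows unlimited messages, unlimited local computation and any budget of Hessian-vector products, provided the lower level dimension is polynomially large in $p$, $\kappa$ and that budget.
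\end{abstract}

\section{Introduction}
In decentralized bilevel optimization, $n$ agents on a network minimize an objective that depends on the solution of a second problem, whose data they hold jointly:
\begin{equation}\label{eq:dbo}
\begin{aligned}
\min_{x\in\R^p}\quad &\Phi(x)=\frac1n\sum_{i=1}^n f_i(x,y^*(x)), &&\text{(upper level)}\\
\text{s.t.}\quad &y^*(x)=\argmin_{y\in\R^q}\frac1n\sum_{i=1}^n g_i(x,y). &&\text{(lower level)}
\end{aligned}
\end{equation}
Chen, Huang and Ma \cite{chm} gave convergent algorithms for nonconvex $f_i$ and strongly convex $g_i(x,\cdot)$. They treat two situations. With homogeneous lower level data, each agent differentiates through its own $g_i$, and matrix-vector products suffice. With heterogeneous data, the agents run a Jacobian-Hessian-Inverse Product (JHIP) oracle. This subroutine only multiplies by the local Hessians, but it needs the local Jacobians $\nabla_{xy}g_i$ in full.

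Their paper ends by asking whether homogeneity and Jacobian computation can both be dropped. Later algorithms do converge on heterogeneous data with vector products alone \cite{chmb,dong,zhang}. Convergence does not tell us whether something was lost in the process, which leads to the question of this paper:
\begin{center}
\textit{How many communication rounds does it cost to give up both homogeneity and Jacobians?}
\end{center}
To isolate this cost we remove the other difficulties. All agents share one upper level function and know it completely, and the $g_i$ are quadratic. Let $K=\kappa^2L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap. Our contributions, shown in Table \ref{tab}, are the following.
\begin{itemize}[leftmargin=*]
\item We prove that an algorithm with at most $cp/\log p$ Jacobian queries in the whole network needs $\Omega(D\sqrt\kappa K)$ rounds, where $D$ is the distance between two groups of $n/4$ agents. The algorithm may be randomized and may send arbitrary messages. It may have any budget of Hessian queries, as long as $q$ is polynomially large in $p$, $\kappa$ and the budget.
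\item We show that hypergradient descent uses this many rounds on a ring, up to a constant factor, whereas one JHIP computation reduces $K$ to $\log K$. On this class, forming Jacobians thus gives an exponential saving. For a fixed number of agents, the budget at which a saving first becomes possible is $p$, up to a factor $\mathcal{O}(\log p)$.
\item Under the same condition on $q$, we prove that $\Omega(\min\{K,p/\log p\})$ Jacobian queries are needed even if communication is free. Once $K\ge p$, every algorithm pays for a full Jacobian, up to a logarithm.
\end{itemize}

\begin{table}[t]
\centering
\caption{Finding an $\epsilon$-stationary point on a ring of $n=\Theta(1/\sqrt{1-\rho})$ agents, with a known common upper level and quadratic lower levels. The last row requires large $q$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Lower level & Jacobian queries in total & Rounds & Reference\\
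\midrule
homogeneous & $\mathcal{O}(K)$ & $0$ & Theorem \ref{thm:upper}(c)\\
heterogeneous & $np$ & $\mathcal{O}(n\sqrt\kappa\log K)$ & Theorem \ref{thm:upper}(b)\\
heterogeneous & $\mathcal{O}(nK)$ & $\mathcal{O}(n\sqrt\kappa K)$ & Theorem \ref{thm:upper}(a)\\
heterogeneous & at most $cp/\log p$ & $\Omega(n\sqrt\kappa K)$ & Theorem \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\textbf{Lower bounds for bilevel optimization.} The closest result is that of Chen, Ji and Zhang \cite{cjz}. They prove that deterministic centralized algorithms need $\Omega(\kappa^{5/2}\epsilon^{-2})$ calls to a joint oracle for $f$ and a quadratic $g$, and they match this up to logarithms. We use their idea that the lower level can both amplify $x$ by $\kappa$ and delay information by $\sqrt\kappa$. For randomized algorithms, the stochastic and finite-sum bounds of \cite{gu,zhouniu} reduce to $\Omega(\kappa^2\epsilon^{-2})$ when there is no noise and the number of components is constant. In all these works $f$ is unknown and calls to it are charged. Our bound holds for randomized algorithms that are given $f$. It also limits rounds when the number of queries is far larger than $\kappa^{5/2}\epsilon^{-2}$, almost up to the Jacobian budget at which it becomes false.

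\textbf{Lower bounds for decentralized optimization} commonly give alternate links of a chain to two distant groups of agents \cite{as,scaman,lu}, and so do we. In the nonconvex case \cite{lu} those links are nonlinear. In our instance all private data is linear in the sense of being a matrix, and all the nonconvexity is public.

\textbf{Matrix-vector lower bounds} concern a known objective and an unknown matrix. They are well developed for linear systems and least squares \cite{nem,bhsw,dem}, including bounds linear in the dimension \cite{bhsw}. These problems are convex and do not yield the rate $\epsilon^{-2}$. That rate was proved by Carmon et al.\ \cite{carmon} for an unknown nonconvex function, and recent constructions obtain it in logarithmic and even constant dimension \cite{wu,dseven}. We also need a multiscale chain that occupies few variables. Ours must in addition remain hard after the function is disclosed. Its layout follows the classical pebbling of a binary tree \cite{ph}, and its hiding mechanism draws on soft covering \cite{wyner} and quiet planting \cite{kz}.

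\section{Preliminaries}
We consider \eqref{eq:dbo} with $f_i=f$ for every $i$ and
\[
g_i(x,y)=\tfrac12y^\T H_iy+x^\T J_iy,
\]
where $H_i\in\R^{q\times q}$ is the local Hessian and $J_i\in\R^{p\times q}$ is the local Jacobian. Let $H$ and $J$ be their averages over the agents. The target of the JHIP oracle is $Z^*=H^{-1}J^\T$, and
\[
y^*(x)=-Z^*x,\qquad \nabla\Phi(x)=\nabla_xf(x,y^*(x))-(Z^*)^\T\nabla_yf(x,y^*(x)).
\]
The lower level is \textbf{homogeneous} if all $g_i$ are equal. A point is \textbf{$\epsilon$-stationary} if $\|\nabla\Phi(x)\|\le\epsilon$.

\textbf{Notation.} Norms are Euclidean for vectors and spectral for matrices. We write $[N]=\{1,\dots,N\}$, and $\Pi_V$ for the orthogonal projection onto $V$. Throughout, $\kappa=L/\mu$ and $K=\kappa^2L\Delta/\epsilon^2$.

\begin{assumption}\label{as:f}
(Known upper level) The function $f$ is $\sqrt{L\Delta}$-Lipschitz, $\nabla f$ is $L$-Lipschitz, and $f(0,0)-\inf f\le\Delta$. Every agent has a complete description of $f$.
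\end{assumption}

\begin{assumption}\label{as:g}
(Quadratic lower level) For all $i$, $H_i\succeq\mu I$ and $\|\nabla^2g_i\|\le L$.
\end{assumption}

\begin{assumption}\label{as:net}
(Network) The graph is connected and has diameter $\bar D$. It contains two sets of agents $\cA$ and $\cB$, each of size at least $n/4$, at distance $D\ge1$ from each other.
\end{assumption}

These problems satisfy the smoothness and convexity assumptions of \cite{chm}. On the ring used in the experiments of \cite{chm}, with a fixed self-weight, $D$, $\bar D$ and $1/\sqrt{1-\rho}$ are all of order $n$.

\textbf{Algorithms.} Agent $i$ learns about $g_i$ through two kinds of queries:
\[
\text{Hessian query: } y\mapsto H_iy,\qquad\quad \text{Jacobian query: }(x,y)\mapsto(J_i^\T x,\,J_iy).
\]
A value or gradient of $g_i$ costs one query of each kind. Gradients have to be charged in this way, since $p$ of them determine $J_i$.

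An algorithm with $R$ rounds has $R+1$ computation periods. During a period, each agent may compute without limit and make adaptive queries. In the round between two periods, it may send arbitrary messages to its neighbors. Randomness is shared, and all rules are measurable. The output may depend on the final information of all agents, so averages of local iterates are allowed. An \textbf{$(R,Q,S)$-algorithm} uses, on every input, at most $R$ rounds, at most $Q$ Jacobian queries and at most $S$ queries of both kinds together. Queries are summed over the agents.

\section{Our Results}
The main obstacle to a lower bound is that $f$ is known. A standard nonconvex hard instance has the form $F(U^\T x)$ with a hidden rotation $U$. If $F$ is known and products with $U$ are allowed, one product with a minimizer of $F$ solves it. A second obstacle is dimension. A chain of $K$ stages with separate variables leaves $p/K$ dimensions to each stage, and all stages can then be learned in parallel long before $p$ queries are spent.

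\subsection{The hard instance}\label{sec:idea}
Our instance is a chain of $N$ secret unit vectors $k_1,\dots,k_N$, which we call keys. It has three parts.
\begin{itemize}[leftmargin=*]
\item \textbf{A slow linear map.} The lower level sends a block $u$ of $x$ to a multiple, of order $\kappa$, of $O_m\cdots O_0u$. Here $m=\Theta(\sqrt\kappa)$, and the orthogonal factors belong alternately to $\cA$ and $\cB$. The factor $O_0$ is in the Jacobians and the others are in the Hessians.
\item \textbf{A public dictionary.} The function $f$ lists many candidates for each key. It also lists many codewords, each labelled by a candidate. We tilt the law of the factors so that the image of $k_v$ is near a codeword labelled $k_{v+1}$. Every label is almost equally likely given partial information on that image. The dictionary is therefore of no use until $k_v$ has been carried through all the factors.
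\item \textbf{A chain that reuses its variables.} The keys are placed on a binary tree, and all left children of one height share a block of $x$, as do all right children. The function $f$ is a smoothed binary search for the progress made so far. It needs only $\mathcal{O}(\log N)$ blocks, so each key has dimension of order $p/\log p$. Every $\epsilon$-stationary point reveals $k_N$.
\end{itemize}

\subsection{Lower bound without Jacobians}
\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Suppose Assumption \ref{as:net} holds, $\kappa\ge288$, $K\ge C$, $p\ge C$, $S\ge1$ and $q\ge(p\kappa S)^C$. Then there are a function $f$ satisfying Assumption \ref{as:f}, and a distribution over $(g_1,\dots,g_n)$ satisfying Assumption \ref{as:g}, such that every $(R,Q,S)$-algorithm with
\[
Q\le\frac{cp}{\log p}
\]
that outputs an $\epsilon$-stationary point with probability at least $1/10$ has
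\[
R\ge cD\,\frac{\kappa^{5/2}L\Delta}{\epsilon^2},\qquad Q\ge c\,\frac{\kappa^{2}L\Delta}{\epsilon^2},\qquad S\ge c\,\frac{\kappa^{5/2}L\Delta}{\epsilon^2}.
\]
In particular, every algorithm with at most $S$ queries and this success probability needs $c\min\{K,p/\log p\}$ Jacobian queries.
\end{theorem}

The same $f$ works against all algorithms. It depends on $y$ only, like a validation loss. The theorem also covers the averaged criterion of \cite{chm}: if the average of $\E\|\nabla\Phi\|^2$ over the iterates is at most $\epsilon^2/2$, then a random iterate is $\epsilon$-stationary with probability at least $1/2$.

Two agents can simulate a query to their average function. In high dimension the bound on $S$ therefore extends the centralized $\Omega(\kappa^{5/2}\epsilon^{-2})$ bound of \cite{cjz} to randomized algorithms, with an upper level function that is Lipschitz and known.

\subsection{Upper bounds with and without Jacobians}
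Algorithm \ref{alg} shows that Theorem \ref{thm:lower} is sharp in $R$ and that its restriction on $Q$ is needed. Its components are standard. The vector option is implicit differentiation with warm starts \cite{jyl}. The JHIP option computes the matrix of \cite{chm} once. Linear systems are solved by Chebyshev iteration, and each average over the agents is formed exactly in $\bar D$ rounds.

\begin{algorithm}[ht]
\caption{Normalized hypergradient descent}\label{alg}
\KwIn{$x_0=0$, stepsize $s=\epsilon/(24\kappa^2L)$.}
\textbf{JHIP option:} form each $J_i$ and compute $\hat Z$ with $\|\hat Z-Z^*\|\le\kappa/(28K)$.\\
\For{$k=0,1,\dots$}{
\eIf{JHIP option}{
$d_k=\nabla_xf(x_k,-\hat Zx_k)-\hat Z^\T\nabla_yf(x_k,-\hat Zx_k)$.
}{
Solve $Hy=-J^\T x_k$ to error $\kappa s$, starting from $y_{k-1}$, to get $y_k$ (with $y_{-1}=0$).\\
Solve $Hv=\nabla_yf(x_k,y_k)$ to error $4\kappa^2s$, starting from $v_{k-1}$, to get $v_k$ (with $v_{-1}=0$).\\
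$d_k=\nabla_xf(x_k,y_k)-Jv_k$.
}
Return $x_k$ if $\|d_k\|\le3\epsilon/4$. Otherwise set $x_{k+1}=x_k-s\,d_k/\|d_k\|$.
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:f}, \ref{as:g} and \ref{as:net} hold and $K\ge2$. For all $p$ and $q$, Algorithm \ref{alg} returns an $\epsilon$-stationary point at the following cost.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item With the vector option, $R=\mathcal{O}(\bar D\sqrt\kappa K)$, $Q=\mathcal{O}(nK)$ and $S=\mathcal{O}(n\sqrt\kappa K)$.
\item With the JHIP option, $R=\mathcal{O}(\bar D\sqrt\kappa\log K)$, $Q=np$ and $S=\mathcal{O}(np\sqrt\kappa\log K)$.
\item If the lower level is homogeneous, one agent can run the vector option alone, with $R=0$, $Q=\mathcal{O}(K)$ and $S=\mathcal{O}(\sqrt\kappa K)$.
\end{enumerate}
\end{theorem}

To compare the two theorems, take a ring, a budget $S$ large enough for (a) and (b), and parameters as in Theorem \ref{thm:lower}. For every Jacobian budget between $CnK$ and $cp/\log p$, the optimal number of rounds is
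\[
\Theta\left(\frac{\kappa^{5/2}L\Delta}{\epsilon^2\sqrt{1-\rho}}\right).
\]
Within this range, no use of sketches or low rank approximations of the Jacobian can save more than a constant factor in the worst case. At budget $np$, the dependence on $\epsilon$ is at most logarithmic.

\section{Conclusion}
For a known common upper level and quadratic lower levels of high dimension, giving up both homogeneity and Jacobians raises the number of rounds from at most logarithmic in $1/\epsilon$ to order $\epsilon^{-2}$. The lower bound carries over to every larger problem class. The logarithmic upper bound does not, since it uses that $f$ is common and $Z^*$ is constant. It also concerns rounds, and the messages of the JHIP option are $p$ times longer. We leave open the Jacobian budgets between $cp/\log p$ and $np$, and the regime in which $q$ is comparable to $p$.

\appendix
\section{Appendix: Complexity analysis}
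We begin with the notation for the lower bound. The letter $C$ and the symbol $\mathcal{O}$ refer to universal constants, and ``large'' means larger than such a constant.
\begin{itemize}[leftmargin=*]
\item $\delta:=10^{-7}$, $\ d:=\lfloor p/(3\log_2p)\rfloor$, $\ M:=d^8$ and $m:=\lfloor\sqrt{\kappa/288}\rfloor\ge1$.
\item $N$ is the largest integer of the form $2^{h+1}-1$ with $N\le\min\{K/(96C_0)^2,\ \delta^2d/8\}$. Here $C_0$ is the universal constant of Lemma \ref{lem:smooth}. Since $K$ and $p$ are large, $d$ is large, $N\ge3$, and $N\ge c_1\min\{K,p/\log p\}$ for a universal $c_1>0$.
\item $n_0:=2S+2+N$, $\ T_0:=Nm+S+1$, $\ d':=NM+\lceil400\delta^{-2}NT_0m^3n_0\rceil$ and $\eta:=1/d'$. We identify $\R^d$ with the first $d$ coordinates of $\R^{d'}$.
\item The nodes of the complete binary tree of height $h$ are numbered $1,\dots,N$ in post-order, so $N$ is the root. Node $v$ has height $\ell(v)$, and leaves have height $0$. An internal node has a left child $v_-$ and a right child $v_+=v-1$.
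\item The \emph{register} $r(v)$ of a node is the pair formed by its height and its side, left or right. The root has its own register. There are $2h+1\le3\log_2p$ registers, and $r(v)\ne r(v+1)$ for all $v<N$.
\item $\omega_\ell:=2^{\ell/2}$, and $\omega_r:=\omega_\ell$ for a register $r$ of height $\ell$.
\item A \emph{slice} is a set $\{z\in\R^{d'}:\|z\|=1,\ \Pi_Uz=a\}$, where $U$ is a subspace and $a\in U$. A uniform point of it is $a+\sqrt{1-\|a\|^2}\,\xi$, with $\xi$ a uniform unit vector in $U^\perp$. The slice is \emph{central} if $\dim U\le\delta^2d'$ and $\|a\|\le2\delta$. Note that $n_0\le\delta^2d'$.
\end{itemize}

The first lemma collects concentration on the sphere \cite{ledoux} and the Vapnik--Chervonenkis law of large numbers \cite[Section 8.3]{versh}.
\begin{lemma}\label{lem:std}
(a) If $z$ is a uniform unit vector in $\R^k$, $k\ge4$, and $F$ is $1$-Lipschitz, then $\PP(F(z)\ge\E F(z)+t)\le e^{-kt^2/4}$ for $t>0$.

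(b) Given $M$ independent samples from a distribution and a class of sets of VC dimension $k$, the expected supremum over the class of the difference between empirical and true probability is at most $C\sqrt{k/M}$.
\end{lemma}

A \emph{probe} of an orthogonal matrix $O$ is a product with $O$ or $O^\T$. Either kind reveals a pair $(a,Oa)$, and we call $a$ its \emph{domain vector}. The next fact is well known; see for example \cite{rsf}.
\begin{lemma}\label{lem:haar}
Let independent Haar orthogonal matrices of order $d'$ be probed a bounded number of times. The probes, and the decision to stop, may depend on earlier answers and on independent side information. Condition on the answers and the side information. Then the matrices remain independent. Each matrix $O$ is determined on the span $V$ of its domain vectors, and it is a uniformly random isometry from $V^\perp$ onto $(OV)^\perp$. In particular, if the conditioning determines a unit vector $z$, then $Oz$ is uniform on the slice with $U=OV$ and $a=O\Pi_Vz$.
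\end{lemma}
\begin{proof}
Use induction on the number of probes. Given the past, the next probe is fixed. Its component in $V$, or in $OV$ for a transposed probe, has a known image. The other component probes a uniformly random isometry at a fixed vector. By invariance, the answer leaves a uniformly random isometry between the orthogonal complements, and it does not affect the other matrices.
\end{proof}

\subsection{Construction of the dictionary}
An \emph{index vector} is $\bj=(j_1,\dots,j_{N+1})\in[M]^{N+1}$ with $j_1=1$. Given \emph{candidates} $k_{v,j}\in\R^d$ for $v\in[N]$ and $j\in[M]$, it selects the \emph{keys} $k_v:=k_{v,j_v}$. We call $\bj$ \emph{generic} if every candidate has a projection of norm at most $\delta$ onto the span of the keys other than itself.

\begin{lemma}\label{lem:keys}
There are unit candidates with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
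\item Any two candidates have inner product at most $1/2$.
\item For each $v$ and each subspace $V\subset\R^d$ with $\dim V\le\delta^2d/4$, at most $M/(100N)$ indices $j$ have $\|\Pi_Vk_{v,j}\|>\delta$.
\item At least $99\%$ of the index vectors are generic.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the candidates independently and uniformly. Property (a) fails with probability at most $(NM)^2e^{-d/16}$.

For a fixed $V$ as in (b) and a uniform $k$, we have $\E\|\Pi_Vk\|\le\delta/2$. Hence $\PP(\|\Pi_Vk\|>\delta)\le e^{-\delta^2d/16}$. Since $N\le\delta^2d/8$, the expected fraction of index vectors that are not generic is at most $NMe^{-\delta^2d/16}$. So (c) fails with probability at most $100NMe^{-\delta^2d/16}$.

The sets $\{k:\|\Pi_Vk\|^2>\delta^2\}$ are halfspaces in the variable $kk^\T$, so their VC dimension is at most $d^2+1$. Each set in (b) has probability at most $1/(200N)$, as $d$ is large. By Lemma \ref{lem:std}(b), Markov's inequality and a union bound over $v$, property (b) fails with probability at most $CN^2d/\sqrt M\le C/d$. The three failure probabilities sum to less than one.
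\end{proof}

A \emph{label} is a pair $\lambda=(v,j)\in[N]\times[M]$. It stands for the statement that the key after $k_v$ has index $j$. There are at most $d'$ labels.

\begin{lemma}\label{lem:values}
There are disjoint finite sets $\cC_\lambda$ of unit vectors in $\R^{d'}$, called codewords, and positive continuous functions $\varrho_\lambda$ on the unit sphere, with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are at most $e^{d'/1000}$ codewords in total, and any two have inner product at most $0.1$.
\item If $\ip{w}{z}<0.9$ for all $w\in\cC_\lambda$, then $\varrho_\lambda(z)\le e^{-d'}$.
\item The average of $\varrho_\lambda$ over every central slice lies in $[1-\eta,1+\eta]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let each $\cC_\lambda$ consist of $M'=\lceil e^{d'/2000}\rceil$ independent uniform unit vectors. With $\beta=60d'$ and $z'$ uniform on the sphere, define
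\[
\cK(w,z)=\frac{e^{\beta\ip wz}}{\E\,e^{\beta\ip{w}{z'}}},\qquad \varrho_\lambda(z)=\frac1{M'}\sum_{w\in\cC_\lambda}\cK(w,z).
\]
The count in (a) holds because $d'$ is large. The bound on inner products fails with probability at most $e^{d'/500}e^{-d'/400}$.

The sphere can be covered by $(1+2/\sqrt{0.1})^{d'}\le e^{2d'}$ caps of Euclidean radius $\sqrt{0.1}$. Thus $\PP(\ip w{z'}\ge0.95)\ge e^{-2d'}$. When $\ip wz<0.9$ this gives $\cK(w,z)\le e^{-0.05\beta+2d'}=e^{-d'}$, which proves (b).

For (c), fix a central slice $\Sigma$ with data $(U,a)$. Let $\cK_\Sigma(w)$ be the average of $\cK(w,\cdot)$ over $\Sigma$. Its mean over uniform $w$ is $1$. To bound it, put $\xi=\Pi_{U^\perp}z'/\|\Pi_{U^\perp}z'\|$ and $z=a+\sqrt{1-\|a\|^2}\,\xi$. Then $z$ is uniform on $\Sigma$ and independent of $\Pi_Uz'$. By Markov's inequality, $\|\Pi_Uz'\|\le2\delta$ with probability at least $3/4$. In that case $\|z-z'\|\le4\delta+4\delta^2\le5\delta$. Therefore
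\[
1=\E\,\cK(w,z')\ge\tfrac34e^{-5\delta\beta}\cK_\Sigma(w),\qquad\text{so}\qquad 0\le \cK_\Sigma(w)\le2e^{300\delta d'}.
\]
By Hoeffding's inequality, the average of $\varrho_\lambda$ over $\Sigma$ differs from $1$ by more than $\eta/3$ with probability at most
\begin{equation}\label{eq:hoeff}
2\exp\big(-M'\eta^2e^{-600\delta d'}/18\big)\le\exp\big(-e^{d'/3000}\big).
\end{equation}

It remains to treat all central slices at once. A uniform point of such a slice can be written as $O(te_1+\sqrt{1-t^2}\,\xi)$. Here $O$ is orthogonal, $t=\|a\|\le2\delta$, and $\xi$ is a uniform unit vector in the last $d'-\dim U$ coordinates. Changing $O$ and $t$ by at most $\nu=\eta/(10\beta)$ moves this point by at most $3\nu$. This changes $\varrho_\lambda$ by a factor between $e^{-0.3\eta}$ and $e^{0.3\eta}$. Accuracy $\eta/3$ on a $\nu$-net of the pairs $(O,t)$, for each value of $\dim U$, therefore implies (c). These nets have $\exp(\mathcal{O}(d'^2\log d'))$ elements in total. A union bound of \eqref{eq:hoeff} over the nets and the labels finishes the proof.
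\end{proof}
From now on the candidates and codewords are fixed.

\subsection{Construction of the upper level function}
Fix smooth nondecreasing functions $\varphi,\psi,\chi:\R\to[0,1]$ such that
\[
\begin{aligned}
&\varphi=0\text{ on }(-\infty,0.999], &&\varphi'\ge1\text{ on }[0.9995,1],\\
&\psi=0\text{ on }(-\infty,0.9995], &&\psi=1\text{ on }[0.9999,\infty),\\
&\chi=0\text{ on }(-\infty,0.8], &&\chi=1\text{ on }[0.85,\infty).
\end{aligned}
\]
Each register $r$ has variables $\xi_r\in\R^d$ and $\zeta_r\in\R^{d'}$. Let $\sigma(z)=z/\sqrt{1+\|z\|^2}$. This map takes values in the open unit ball, and its first two derivatives are bounded independently of the dimension. Put
\[
u_r=\sigma(\xi_r/\omega_r),\qquad \chi_{v,j}=\sum_{w\in\cC_{(v,j)}}\chi\big(\ip{\sigma(\zeta_{r(v)}/\omega_{r(v)})}{w}\big).
\]
For each node we define a \emph{gate} $G_v$, a \emph{boost} $B_v$ and a \emph{pull} $P_v$. With sums over $i,j\in[M]$,
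\[
\begin{gathered}
G_v=\sum_{i,j}\psi(\ip{u_{r(v)}}{k_{v,i}})\,\chi_{v,j},\qquad
B_v=\sum_{i,j}\varphi(\ip{u_{r(v)}}{k_{v,i}})\,\chi_{v,j},\\
P_1=1+\ip{u_{r(1)}}{k_{1,1}},\qquad
P_{v+1}=\sum_{i,j}\psi(\ip{u_{r(v)}}{k_{v,i}})\,\chi_{v,j}\,\big(1+\ip{u_{r(v+1)}}{k_{v+1,j}}\big).
\end{gathered}
\]
The sum of two candidates has norm at most $\sqrt3$, so no vector of the unit ball has inner product at least $0.999$ with both. The sum of two codewords has norm at most $\sqrt{2.2}<1.6$, so no such vector has inner product at least $0.8$ with both. After expanding $\chi_{v,j}$, the terms of each sum above thus have disjoint supports. It follows that $G_v,B_v\in[0,1]$ and $P_v\in[0,2]$. Their first two derivatives in the normalized variables $(\xi_r/\omega_r,\zeta_r/\omega_r)$ are $\mathcal{O}(1)$.

Let $b=5\cdot10^9$, $\Gamma_0=3b$ and $\Gamma_\ell=2\Gamma_{\ell-1}+3b\omega_\ell$, so that $\Gamma_\ell\le11b\,2^\ell$. Set $W_v=bP_v$ for a leaf. For an internal node of height $\ell$, set
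\begin{equation}\label{eq:W}
W_v=(1-G_{v_-})\,W_{v_-}+G_{v_-}\,(\Gamma_{\ell-1}+W_{v_+})+b\omega_\ell\,(P_v+B_{v_-}).
\end{equation}
By induction, $0\le W_v\le\Gamma_{\ell(v)}$. The unscaled upper level function is
\[
\Psi(\xi,\zeta)=-W_N+4\sum_r\sqrt{\omega_r^2+\|\xi_r\|^2}.
\]
It does not depend on $\bj$.

\begin{lemma}\label{lem:smooth}
There is a universal $C_0\ge1$ such that $\|\nabla^2\Psi\|\le C_0$, $\ \|\nabla\Psi\|^2\le C_0N$ and $\Psi(0,0)-\inf\Psi\le C_0N$.
\end{lemma}
\begin{proof}
The sum of square roots is smallest at $0$. Its Hessian is $\mathcal{O}(1)$ and its squared gradient norm is $\mathcal{O}(h+1)$. The gap of $\Psi$ is therefore at most $\Gamma_h=\mathcal{O}(N)$, and it remains to differentiate $W_N$.

Let $\partial_i$ denote the derivative in the normalized variables of height $i$. At a node of height $\ell\ge1$, write \eqref{eq:W} as $W_v=(1-G)W_{v_-}+GW_{v_+}+c_v$, and let $X=W_{v_+}-W_{v_-}=\mathcal{O}(2^\ell)$. The function $G$ involves only height $\ell-1$ and has derivatives $\mathcal{O}(1)$. The function $c_v$ involves only heights $\ell-1$ and $\ell$ and has derivatives $\mathcal{O}(2^\ell)$. At a leaf, the first two derivatives of $W_v$ are $\mathcal{O}(1)$.

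The derivative $\partial_iW_v$ is a convex combination of $\partial_iW_{v_-}$ and $\partial_iW_{v_+}$, plus $X\partial_iG+\partial_ic_v$. The added term vanishes unless $\ell\in\{i,i+1\}$, and then it is $\mathcal{O}(2^i)$. Hence
\begin{equation}\label{eq:first}
\|\partial_iW_v\|\le C\,2^{\min\{i,\ell(v)\}}.
\end{equation}
For $i\le j$, the derivative $\partial_i\partial_jW_v$ is a convex combination of the same derivatives at the children, plus
\[
\partial_iG\otimes\partial_jX+\partial_iX\otimes\partial_jG+\big(X\,\partial_i\partial_jG+\partial_i\partial_jc_v\big).
\]
The first term is present only if $\ell=i+1$, the second only if $\ell=j+1$, and the third only if $\ell\in\{i,i+1\}$. When present, each is $\mathcal{O}(2^i)$, where we use \eqref{eq:first} for the first two. At most three heights contribute, so $\|\partial_i\partial_jW_N\|\le C2^i$.

In the original variables, the block $(i,j)$ of $\nabla^2W_N$ has norm at most $C2^i/(\omega_i\omega_j)=C2^{-(j-i)/2}$. The symmetric matrix of block norms has bounded row sums, so $\|\nabla^2W_N\|=\mathcal{O}(1)$. Finally, \eqref{eq:first} gives $\|\nabla W_N\|^2\le\sum_{i\le h}(C2^i/\omega_i)^2=\mathcal{O}(N)$.
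\end{proof}

Let $Z_r:\R^d\to\R^{d'}$ be linear isometries, one for each register. We call them \emph{faithful} to $\bj$ if, for every $v$,
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item some $w\in\cC_{(v,j_{v+1})}$ has $\ip{Z_{r(v)}k_v}{w}\ge0.9$, and
\item $\ip{Z_{r(v)}k_{v,j}}{w}\le0.2$ for every $j\ne j_v$ and every codeword $w$.
\end{enumerate}

\begin{lemma}\label{lem:stat}
Suppose $(Z_r)$ is faithful to $\bj$, and let $F(\xi)=\Psi(\xi,(Z_r\xi_r)_r)$. If $\|\nabla F(\xi)\|\le1$, then $\ip{u_{r(N)}}{k_N}\ge0.9999$.
\end{lemma}
\begin{proof}
Put $a_v=\ip{u_{r(v)}}{k_v}$ and $a_0=1$.

\emph{Step 1: decoding.} Since $Z_r$ is an isometry, $\sigma(Z_r\xi_r/\omega_r)=Z_ru_r$. A candidate $k_{v,i}$ enters $G_v$, $B_v$ or $P_{v+1}$ through $\psi$ or $\varphi$ only if $\ip{u_{r(v)}}{k_{v,i}}>0.999$. In that case $\|u_{r(v)}-k_{v,i}\|<0.05$. If $i\ne j_v$, then (F2) makes every $\chi_{v,j}$ zero. If $i=j_v$, then (F1) and the disjointness of the supports give $\chi_{v,j_{v+1}}=1$ and $\chi_{v,j}=0$ for all other $j$. Thus, identically in $\xi$,
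\begin{equation}\label{eq:dec}
G_v=\psi(a_v),\qquad B_v=\varphi(a_v),\qquad P_v=\psi(a_{v-1})(1+a_v).
\end{equation}

\emph{Step 2: monotonicity.} Through \eqref{eq:dec}, regard $W_N$ as a function of $(a_1,\dots,a_N)\in(-1,1)^N$, and let $\Lambda_v=\partial W_N/\partial a_v$. Define weights by $\pi_N=1$, $\pi_{v_-}=\pi_v(1-G_{v_-})$ and $\pi_{v_+}=\pi_vG_{v_-}$. They are nonnegative and sum to one at each height. Differentiating \eqref{eq:W} and unrolling gives
\[
\mathrm dW_N=\sum_v\pi_vb\omega_{\ell(v)}\,\mathrm dP_v+\sum_{v\text{ internal}}\pi_v\Big[(\Gamma_{\ell(v)-1}+W_{v_+}-W_{v_-})\,\mathrm dG_{v_-}+b\omega_{\ell(v)}\,\mathrm dB_{v_-}\Big].
\]
All coefficients are nonnegative, and the functions in \eqref{eq:dec} are nondecreasing in each variable. Keeping a single term, we obtain
\begin{equation}\label{eq:force}
\Lambda_v\ge\pi_vb\omega_{\ell(v)}\psi(a_{v-1}),\qquad \Lambda_{v_-}\ge\pi_vb\omega_{\ell(v)}\varphi'(a_{v_-}).
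\end{equation}
For $v<N$, the differential $\mathrm da_v$ occurs only in the terms indexed by $v$, $v+1$ and the parent of $v$. These nodes lie in the subtree of that parent. So $\Lambda_v=0$ whenever the parent has weight zero.

\emph{Step 3: one register.} We claim that
\begin{equation}\label{eq:load}
\text{if $v=N$ or the parent of $v$ has weight one, and }\Lambda_v\ge b\omega_{\ell(v)},\text{ then }a_v\ge0.9999.
\end{equation}
The other nodes of the register $r=r(v)$ have parents of weight zero, so they do not contribute to $\nabla_{\xi_r}F$. Write $u=u_r$, $a=a_v$, $\theta=1-\|u\|^2$ and $A=\sqrt\theta\,\Lambda_v/\omega_r\ge b\sqrt\theta$. The derivative of $\sigma$ at $\xi_r/\omega_r$ is $\sqrt\theta\,(I-uu^\T)$, so
\[
\nabla_{\xi_r}F=-A(k_v-au)+4u.
\]
This vector has norm at most one. Its inner product with $k_v$ gives $A(1-a^2)\le5$. Since $1-a^2\ge\theta$, we get $b\theta^{3/2}\le5$, that is, $\theta\le10^{-6}$. Its inner product with $u$ gives $Aa\theta\ge4(1-\theta)-1\ge2.5$. Hence $a>0$ and $A\ge2.5/\theta$. It follows that $1-a^2\le2\theta\le2\cdot10^{-6}$, which proves \eqref{eq:load}.

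\emph{Step 4: induction on the tree.} Let $e(v)$ be the number just before the first node of the subtree of $v$. We show by induction on the height that $\pi_v=1$ and $a_{e(v)}\ge0.9999$ imply $a_v\ge0.9999$. Note that the parent of a node of weight one also has weight one. For a leaf, $e(v)=v-1$, and the claim follows from \eqref{eq:force} and \eqref{eq:load}.

Let $v$ be internal. If $a_{v_-}\le0.9995$, then $G_{v_-}=0$ and $\pi_{v_-}=1$. Since $e(v_-)=e(v)$, the induction hypothesis gives $a_{v_-}\ge0.9999$, a contradiction. So $a_{v_-}>0.9995$ and $\varphi'(a_{v_-})\ge1$. The second bound in \eqref{eq:force}, together with \eqref{eq:load}, gives $a_{v_-}\ge0.9999$. Now $\pi_{v_+}=1$ and $e(v_+)=v_-$, so the induction hypothesis gives $a_{v_+}\ge0.9999$. As $v_+=v-1$, the first bound in \eqref{eq:force} and \eqref{eq:load} give $a_v\ge0.9999$.

The root has $\pi_N=1$ and $e(N)=0$, so the lemma follows.
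\end{proof}

\subsection{Construction of the lower level functions}
Split $x$ into blocks $x_r\in\R^d$, one for each register, and leave any remaining coordinates unused. For each register, $y$ has a block $y_{r,0}\in\R^d$ and blocks $y_{r,1},\dots,y_{r,3m}\in\R^{d'}$. These blocks fit because $(2h+1)(d+3md')\le(p\kappa S)^C$. Put
\[
y_r^{\rm in}=\frac1{\sqrt m}\sum_{t=1}^my_{r,t},\qquad y_r^{\rm out}=\frac1{\sqrt m}\sum_{t=2m+1}^{3m}y_{r,t}.
\]
Let $\mathcal L$ be the Laplacian of the path on $3m$ vertices. Let $e_{\rm in}$ and $e_{\rm out}$ be the normalized indicator vectors of its first and last $m$ vertices, and define
\[
\gamma=\frac L{16}\,e_{\rm out}^\T\Big(\mu I+\frac L{32}\mathcal L\Big)^{-1}e_{\rm in}.
\]
The hidden data are orthogonal matrices $O_0^r,\dots,O_m^r$ of order $d'$. Let $Z_r$ be the restriction of $O_m^r\cdots O_0^r$ to $\R^d$. For $t\in[3m-1]$, let $U_t^r=O_{t-m+1}^r$ if $m\le t\le2m-1$, and $U_t^r=I$ otherwise. Define
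\[
\begin{aligned}
g_{\cA}&=\sum_r\Big[\frac L{64}\sum_{t-m\text{ odd}}\|y_{r,t+1}-U_t^ry_{r,t}\|^2-\frac L{16}\ip{O_0^rx_r}{y_r^{\rm in}}-\mu\gamma\ip{x_r}{y_{r,0}}\Big],\\
g_{\cB}&=\sum_r\frac L{64}\sum_{t-m\text{ even}}\|y_{r,t+1}-U_t^ry_{r,t}\|^2,\\
g_i&=\frac\mu2\|y\|^2+\frac{n}{|\cA|}\mathbf 1_{\{i\in\cA\}}\,g_{\cA}+\frac n{|\cB|}\mathbf 1_{\{i\in\cB\}}\,g_{\cB}.
\end{aligned}
\]
Thus $\cA$ holds the matrices $O_j^r$ with even $j$, and $\cB$ holds those with odd $j$. Finally, with $s_0=C_0\epsilon/(L\gamma)$, let
\[
f(x,y)=\frac{Ls_0^2}{C_0}\,\Psi\big((y_{r,0}/s_0)_r,\ (y_r^{\rm out}/s_0)_r\big).
\]
This function depends on neither $\bj$ nor the hidden matrices.

\begin{lemma}\label{lem:inst}
For every choice of the orthogonal matrices, Assumptions \ref{as:f} and \ref{as:g} hold. With $F$ as in Lemma \ref{lem:stat} and $\xi_r=\gamma x_r/s_0$, we have $\|\nabla\Phi(x)\|=\epsilon\|\nabla F(\xi)\|$.
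\end{lemma}
\begin{proof}
The constant eigenvector of $\mathcal L$ contributes $1/(3\mu)$ to the bilinear form that defines $\gamma$. The other eigenvalues of $\frac L{32}\mathcal L$ are at least $\frac L8\sin^2\frac\pi{6m}\ge L/(72m^2)\ge4\mu$. The components of $e_{\rm in}$ and $e_{\rm out}$ orthogonal to the constants have squared norm $2/3$, so they contribute at most $1/(6\mu)$ in absolute value. Hence
\[
\kappa/96\le\gamma\le\kappa/32.
\]
The links held by one group form a matching, so their Hessian is positive semidefinite with norm at most $L/16$. The terms coupling $x$ and $y$ have a Hessian of norm at most $L/16+\mu\gamma\le L/8$. Therefore $H_i\succeq\mu I$ and $\|\nabla^2g_i\|\le\mu+4(L/16+L/8)\le L$.

The average of the $g_i$ is $\frac\mu2\|y\|^2+g_\cA+g_\cB$. The orthogonal substitution $y_{r,t}=U_{t-1}^r\cdots U_1^r\tilde y_{r,t}$ turns its Hessian on the chain of register $r$ into $(\mu I+\frac L{32}\mathcal L)\otimes I$. This substitution is the identity for $t\le m$, and it is $O_m^r\cdots O_1^r$ for $t\ge2m$. At $y^*(x)$ we thus have
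\[
y_{r,0}=\gamma x_r,\qquad y_r^{\rm out}=\gamma Z_rx_r.
\]
So $\Phi(x)=(Ls_0^2/C_0)F(\xi)$. The gradient identity follows from $Ls_0\gamma/C_0=\epsilon$.

The linear map $y\mapsto(y_{r,0},y_r^{\rm out})_r$ has norm one, so $\nabla f$ is $L$-Lipschitz by Lemma \ref{lem:smooth}. The same lemma and $N\le K/(96C_0)^2\le\gamma^2L\Delta/(C_0\epsilon)^2$ give
\[
\|\nabla f\|^2\le\frac{C_0N\epsilon^2}{\gamma^2}\le L\Delta,\qquad f(0,0)-\inf f\le\frac{C_0^2N\epsilon^2}{L\gamma^2}\le\Delta.\qedhere
\]
\end{proof}

We now choose the distribution. Under $\PP_0$, all the $O_j^r$ are independent and Haar distributed. For an index vector $\bj$, let
\[
Y_v=\varrho_{(v,j_{v+1})}(Z_{r(v)}k_v),\qquad \frac{\mathrm d\PP_\bj}{\mathrm d\PP_0}=\frac{\prod_{v=1}^NY_v}{\E_0\prod_{v=1}^NY_v}.
\]
The \emph{hard distribution} draws $\bj$ uniformly and then draws the matrices from $\PP_\bj$.

The \emph{trajectory} of the key $k_v$ is the sequence $z_0^v=k_v$, $z_{j+1}^v=O_j^{r(v)}z_j^v$ for $0\le j\le m$. It can be revealed by $m+1$ probes, and it determines $Y_v$. We will repeatedly use the following observation. If the density of a measure with respect to $\PP_0$ is determined by the information we condition on, then its conditional law is that of $\PP_0$. Lemma \ref{lem:haar} then applies to it.

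\begin{lemma}\label{lem:faith}
If $\bj$ is generic, then $(Z_r)$ is faithful to $\bj$ with $\PP_\bj$-probability at least $0.99$.
\end{lemma}
\begin{proof}
Under $\PP_0$, condition on the trajectories of the keys other than $k_v$, and on all matrices except $O_m^{r(v)}$. Orthogonal maps preserve the norms of projections. By genericity and Lemma \ref{lem:haar}, $Z_{r(v)}k_v$ is uniform on a central slice. The conditional mean of $Y_v$ is therefore at least $1-\eta$. On the event that (F1) fails at $v$, we have $Y_v\le e^{-d'}$. This event thus has $\PP_\bj$-probability at most $e^{-d'}/(1-\eta)$.

For (F2), condition also on the trajectory of $k_v$. The density of $\PP_\bj$ is now determined. For $j\ne j_v$, the vector $Z_{r(v)}k_{v,j}$ is uniform on a slice with $\|a\|\le\delta$ and $\dim U\le N\le d'/2$. By Lemma \ref{lem:std}(a), its inner product with a given codeword exceeds $0.2$ with probability at most $\exp(-0.19^2d'/8)\le e^{-d'/250}$. The total failure probability is at most $2Ne^{-d'}+NMe^{d'/1000-d'/250}\le0.01$.
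\end{proof}

\subsection{Proof of the lower bound}
Consider a deterministic algorithm with at most $S+1$ queries, of which at most $\delta^2d/16$ are Jacobian queries. Since $f$ is fixed, its run is a function of the matrices alone. A query by an agent of $\cA$ or $\cB$ can be answered by at most two probes of each matrix held by that group. We fix this way of answering. Only Jacobian queries probe the matrices $O_0^r$. Queries by the remaining agents need no probes.

Suppose the queries are divided into \emph{phases} $1,\dots,T$, where $T\le T_0$, with this property:
\begin{enumerate}[label=(P),leftmargin=*]
\item Each query of $\cA$ is determined by the answers from earlier phases and the earlier answers to $\cA$ in the current phase. The same holds for $\cB$.
\end{enumerate}
For a node $v$ and $0\le j\le m$, let $V_j^v(t)$ be the span of two sets of vectors: the domain vectors of the probes of $O_j^{r(v)}$ in phases up to $t$, and the vectors $z_j^{v'}$ with $v'\ne v$ and $r(v')=r(v)$. Its dimension is at most $n_0$. Define
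\[
\alpha_j^v(t)=\|\Pi_{V_j^v(t)}z_j^v\|,\qquad \tau_v=\min\{t\in\{0,\dots,T\}:\alpha_0^v(t)>\delta\},
\]
with $\min\emptyset=\infty$. One may think of $\tau_v$ as the phase in which $k_v$ is found. For $t\le0$ there are no probes, so $\alpha_j^v(t)=\alpha_0^v(0)$ for all $j$. If $\bj$ is generic, this value is at most $\delta$, and $\tau_v\ge1$.

Fix $v<N$. We compare $\PP_\bj$ with the probability measure $\QQ$ whose density with respect to $\PP_0$ is proportional to $\prod_{v'\notin\{v,v+1\}}Y_{v'}$. Let $\mathcal T$ denote the trajectories of the keys other than $k_v$ and $k_{v+1}$. They determine this density. The first lemma says that, under $\QQ$, a key advances by at most one factor per phase.

\begin{lemma}\label{lem:delay}
With $\QQ$-probability at least $1-1/(100N)$,
\[
\alpha_m^{v'}(t)\le\alpha_0^{v'}(t-m)+\delta\qquad\text{for all }t\le T\text{ and }v'\in\{v,v+1\}.
\]
\end{lemma}
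\begin{proof}
Fix $v'\in\{v,v+1\}$, and omit it and its register from the notation. Since $r(v)\ne r(v+1)$, all other keys of this register have their trajectories in $\mathcal T$. Fix $j\in[m]$ and $t\in[T]$. Condition on $\mathcal T$, on all matrices except $O_{j-1}$, and on the probes of $O_{j-1}$ in phases before $t$.

This determines $z_{j-1}$. It also determines $V_j(t)$ by (P), because $O_j$ and $O_{j-1}$ belong to different groups. By Lemma \ref{lem:haar}, $z_j=a+\sqrt{1-\|a\|^2}\,\xi$. Here $\|a\|=\alpha_{j-1}(t-1)$, and $\xi$ is a uniform unit vector in a subspace of dimension at least $d'/2$. The conditional mean of $\|\Pi_{V_j(t)}\xi\|^2$ is at most $2n_0/d'$. By Markov's inequality,
\begin{equation}\label{eq:step}
\alpha_j(t)\le\alpha_{j-1}(t-1)+\delta/m
\end{equation}
fails with probability at most $2n_0m^2/(\delta^2d')$.

There are at most $2mT_0$ triples $(v',j,t)$, so the total failure probability is at most $1/(100N)$ by the choice of $d'$. Inequality \eqref{eq:step} always holds for $t\le0$. Applying it $m$ times proves the lemma.
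\end{proof}

\begin{lemma}\label{lem:hidden}
The average of $\QQ(\tau_{v+1}<\infty)$ over uniform $\bj$ is at most $1/(100N)$.
\end{lemma}
\begin{proof}
The index $j_{v+1}$ occurs only in the factors $Y_v$ and $Y_{v+1}$. So neither $\QQ$ nor the random subspace $V=V_0^{v+1}(T)$ depends on it. Let $V'$ be the projection of $V$ onto $\R^d$. Only Jacobian queries probe $O_0^{r(v+1)}$, so $\dim V'\le2\delta^2d/16+N\le\delta^2d/4$. For $k\in\R^d$ and a unit vector $a\in V$,
\[
\ip ak=\ip{\Pi_{\R^d}a}{k}\le\|\Pi_{V'}k\|.
\]
Thus $\tau_{v+1}<\infty$ implies $\|\Pi_{V'}k_{v+1,j_{v+1}}\|>\delta$. Now average over $j_{v+1}$ and use Lemma \ref{lem:keys}(b).
\end{proof}

The next lemma transfers these bounds to $\PP_\bj$. It stops the algorithm while the two missing factors of the density still have conditional mean close to one.

\begin{lemma}\label{lem:transfer}
If $\bj$ is generic, then
\[
\PP_\bj(\tau_{v+1}<\tau_v+m)\le\QQ(\tau_{v+1}<\infty)+\frac2{100N}.
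\]
\end{lemma}
\begin{proof}
Let $t^*=\min\{\tau_v+m-1,T\}$ and
\[
\mathcal E=\big\{\tau_{v+1}>t^*,\quad \alpha_m^v(t^*)\le2\delta,\quad \alpha_m^{v+1}(t^*)\le2\delta\big\}.
\]
On $\mathcal E$, either $\tau_{v+1}\ge\tau_v+m$ or $\tau_{v+1}=\infty$. It is therefore enough to bound $\PP_\bj(\mathcal E^c)$.

Since $t^*-m<\tau_v$ and $\bj$ is generic, $\alpha_0^v(t^*-m)\le\delta$. If $\tau_{v+1}=\infty$, then also $\alpha_0^{v+1}(t^*-m)\le\delta$. Lemma \ref{lem:delay} now gives
\begin{equation}\label{eq:QE}
\QQ(\mathcal E^c)\le\QQ(\tau_{v+1}<\infty)+\frac1{100N}.
\end{equation}

Let $\mathcal G$ be generated by $\mathcal T$, by all matrices except $O_m^{r(v)}$ and $O_m^{r(v+1)}$, and by the probes of these two matrices in phases up to $t^*$. Because $m\ge1$, the event $t^*=t$ is decided by the end of phase $t$. So this is a stopping rule of the kind allowed in Lemma \ref{lem:haar}. The vectors $z_m^v$ and $z_m^{v+1}$ and the event $\mathcal E$ are $\mathcal G$-measurable.

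The two excluded matrices are distinct. Under $\QQ$ and given $\mathcal G$, the vectors $Z_{r(v)}k_v$ and $Z_{r(v+1)}k_{v+1}$ are therefore independent and uniform on slices. On $\mathcal E$ both slices are central. By Lemma \ref{lem:values}(c),
\[
\E_\QQ[Y_vY_{v+1}\mid\mathcal G]\ge(1-\eta)^2\quad\text{on }\mathcal E.
\]
If we stop at phase $0$ instead, both slices are central by genericity. This gives $\E_\QQ[Y_vY_{v+1}]\le(1+\eta)^2$. Hence
\[
\PP_\bj(\mathcal E)=\frac{\E_\QQ[\mathbf 1_{\mathcal E}Y_vY_{v+1}]}{\E_\QQ[Y_vY_{v+1}]}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^2\QQ(\mathcal E)\ge\QQ(\mathcal E)-4\eta.
\]
Since $4\eta\le1/(100N)$, the lemma follows from \eqref{eq:QE}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the function $f$ and the hard distribution defined above. By averaging, we may fix the randomness of the algorithm so that it still succeeds with probability at least $1/10$. Append one last phase, in which an agent of $\cA$ makes the Jacobian query $(\hat x,0)$ at the output $\hat x$. For small $c$ and large $p$, the bound on $Q$ gives $Q+1\le\delta^2d/16$.

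Consider any division into $T\le T_0$ phases that satisfies (P). Combine Lemma \ref{lem:keys}(c) and Lemma \ref{lem:faith} with Lemmas \ref{lem:hidden} and \ref{lem:transfer}, summed over $v<N$. With probability at least $1-0.01-0.01-0.03=0.95$, the index vector is generic, the maps are faithful, and $\tau_{v+1}\ge\tau_v+m$ for every $v<N$.

Some instance in this event has an $\epsilon$-stationary output. By Lemmas \ref{lem:inst} and \ref{lem:stat}, the direction of $\hat x_{r(N)}$ then has inner product at least $0.9999$ with $k_N$. The appended query puts this direction in $V_0^N(T)$, so $\tau_N\le T$. On this instance,
\begin{equation}\label{eq:chain}
1\le\tau_1<\tau_2<\dots<\tau_N\le T\qquad\text{and}\qquad T\ge1+(N-1)m.
\end{equation}
We apply \eqref{eq:chain} to two divisions.

\emph{Queries.} Order the queries by period, then by agent, then by the order in which that agent makes them. Give each query its own phase, and pad with empty phases so that $T=S+1$. Property (P) holds. Each of the $N$ distinct phases $\tau_v$ contains a Jacobian query. Thus $Q\ge N-1$ and $S\ge(N-1)m$.

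\emph{Rounds.} Suppose $R<DNm$. Group the computation periods into phases of $D$ consecutive periods. A phase contains at most $D-1$ rounds, so no information travels between $\cA$ and $\cB$ within it, and (P) holds. Counting the appended phase, $T=\lfloor R/D\rfloor+2\le T_0$. By \eqref{eq:chain} and $N\ge3$, we get $R/D\ge(N-1)m-1\ge Nm/3$. So $R\ge DNm/3$ whether or not $R<DNm$.

Finally, $Q\ge N/2\ge(c_1/2)\min\{K,p/\log p\}$. If $c<c_1/2$, the hypothesis $Q\le cp/\log p$ forces this minimum to equal $K$. Hence $N\ge c_1K$. Together with $m\ge\frac12\sqrt{\kappa/288}$, this gives the three bounds for a small enough $c$.
\end{proof}

\subsection{Proof of the upper bounds}
We prove Theorem \ref{thm:upper}. Since $\|Z^*\|\le\kappa$, the gradient of $\Phi$ is Lipschitz with constant $L(1+\kappa^2)\le2\kappa^2L$.

\begin{lemma}\label{lem:descent}
Suppose $\|d_k-\nabla\Phi(x_k)\|\le\epsilon/4$ whenever $k\le72K$. Then Algorithm \ref{alg} stops at some $k\le72K$ and returns an $\epsilon$-stationary point.
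\end{lemma}
\begin{proof}
If the algorithm stops at such a $k$, then $\|\nabla\Phi(x_k)\|\le3\epsilon/4+\epsilon/4$. If it does not stop there, then
\[
\Phi(x_{k+1})\le\Phi(x_k)-s(\|d_k\|-\epsilon/4)+\kappa^2Ls^2\le\Phi(x_k)-s\epsilon/3.
\]
As $\Phi(0)-\inf\Phi\le\Delta$, there are at most $3\Delta/(s\epsilon)=72K$ such steps.
\end{proof}

For a linear system with matrix $H$, $t$ steps of Chebyshev iteration multiply the initial error by a polynomial in $H$ of norm at most $2e^{-t/\sqrt\kappa}$ \cite[Chapter 12]{saad}. A step takes $\bar D$ rounds, and one Hessian query per agent for each right-hand side.

\subsubsection{Case 1: the vector option}
Let $v_k^*=H^{-1}\nabla_yf(x_k,y_k)$. At $k=0$, the point $y_0=0$ is exact. Also $\|v_0^*\|\le\sqrt{L\Delta}/\mu=6\sqrt K\cdot4\kappa^2s$, so $\mathcal{O}(\sqrt\kappa\log K)$ steps produce $v_0$.

For $k\ge1$ we have $\|x_k-x_{k-1}\|=s$. The warm start $y_{k-1}$ thus has error at most $2\kappa s$, and $\|y_k-y_{k-1}\|\le3\kappa s$. It follows that $\|v_k^*-v_{k-1}^*\|\le\kappa(s+3\kappa s)\le4\kappa^2s$. So the warm start $v_{k-1}$ has error at most $8\kappa^2s$. Each solve only has to halve its error bound, which takes $\mathcal{O}(\sqrt\kappa)$ steps. Moreover,
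\[
\|d_k-\nabla\Phi(x_k)\|\le(1+\kappa)L\cdot\kappa s+L\cdot4\kappa^2s\le6\kappa^2Ls=\epsilon/4.
\]
An outer iteration uses two Jacobian queries per agent, so Lemma \ref{lem:descent} proves (a). If the lower level is homogeneous, then $H=H_1$ and $J=J_1$. Agent $1$ can then do all of this alone, which proves (c).

\subsubsection{Case 2: the JHIP option}
Each agent forms $J_i$ with $p$ Jacobian queries. Starting from zero, $\mathcal{O}(\sqrt\kappa\log K)$ Chebyshev steps for $HZ=J^\T$ give $\hat Z$. No query or message is needed afterwards. For $k\le72K$ we have $\|x_k\|\le72Ks$, and hence
\[
\|d_k-\nabla\Phi(x_k)\|\le\|\hat Z-Z^*\|\Big((1+\kappa)L\|x_k\|+\sqrt{L\Delta}\Big)\le\frac{6K\epsilon+\sqrt K\epsilon}{28K}\le\frac\epsilon4.
\]
Lemma \ref{lem:descent} proves (b). \qed

\end{document}
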